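# A Tractable First-Order Probabilistic Logic with Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable Markov Logic (TML) owes its efficiency to the independence of an object's parts given its class. It has no construct for budgets, quotas or other constraints on sums over parts. Its published time bound also grows with the number of objects, which can be exponential in the length of the knowledge base. We extend TML with monotone aggregate rules, hard or soft, at every level of the part hierarchy. Let $Z$ be the partition function and $Z_0$ its value without these rules. We compute $\ln Z$ to within $2^{-t}+\varepsilon\ln(Z_0/Z)$, deterministically, in time polynomial in $t$, $1/\varepsilon$ and the bit length of the knowledge base. For TML itself the second error term vanishes. In general it is #P-hard to replace $\ln(Z_0/Z)$ by any smaller power of it.

## Introduction

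A few first-order rules can describe an enormous domain, and ideally the cost of inference would depend on the rules alone. Domingos and Webb (2012) pursued this goal with TML, a subset of Markov logic built on class and part hierarchies. Their main theorem states that TML partition functions are computable in polynomial time. Later work added existence uncertainty (Webb and Domingos 2013) and learning at scale (Niepert and Domingos 2015).

The theorem has two limitations. First, its proof bounds the work by the number of objects times the number of rules, and treats part multiplicities as constants. Yet $d$ rules with two subparts each already generate $2^d$ objects. Second, the language has no rule saying that each department keeps to its budget, or that a country has at most thirty million smokers. Such statements couple all the parts of an object.

Known methods address each limitation separately. The first yields to repeated squaring and floating-point arithmetic. For the second, cardinality constraints can be added to two-variable logic in time polynomial in the domain size (Kuželka 2021). Constraints with large coefficients make exact counting #P-hard, but there are approximation schemes for counting knapsack solutions (Dyer 2003; Gopalan et al. 2011) and for sums of independent variables (Li and Shi 2014). The knapsack schemes have become much faster (Gawrychowski, Markin, and Weimann 2018; Feng and Jin 2025; Jin, Park, and Saha 2026; Chen et al. 2026), but their cost still grows at least linearly with the number of summands.

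The two remedies do not combine. The standard deterministic schemes approximate distribution functions within a factor $1+\delta$. Over $N$ copies of a part this becomes $(1+\delta)^N$, so $\delta$ must be below $1/N$, and the approximation has size at least proportional to $N$.

In this paper we remove both limitations together. Our language, TML with aggregates (TMLA), can impose exponentially many nested constraints on exponentially many objects. The main tool is an approximation of a distribution whose size grows only polylogarithmically with the number of copies in which it is used. To our knowledge, the resulting scheme is new even for one constraint on a sum of identically distributed variables.

After reviewing TML, we define TMLA and prove that it is tractable. We then give an application, establish the limits of the guarantee, and discuss extensions.

## Background

A TML knowledge base (KB) has three kinds of rules (Domingos and Webb 2012).

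- A *subclass rule* $\mathtt{Is(C_1,C_2):w}$ says that members of $\mathtt{C_1}$ belong to $\mathtt{C_2}$, and gives weight $\mathtt w$ to the converse implication. Classes form a forest, and sibling classes are disjoint.
- A *subpart rule* $\mathtt{Has(C_1,C_2,P,n)}$ says that if $x$ is in $\mathtt{C_1}$, then its subparts $\mathtt P_1(x),\dots,\mathtt{P_n}(x)$ are in $\mathtt{C_2}$.
- A *relation rule* $\mathtt{R(C,P_1,\dots,P_k):w}$ says that if $x$ is in $\mathtt C$, then $\mathtt R$ holds of each tuple of subparts of $x$ with the given symbols. It may be negated or hard. If $\mathtt k=0$, it concerns an attribute of $x$.

*Facts* name individual subparts and fix individual atoms. The *universe* is the finite tree formed by a top object and all its possible subparts.

We make explicit two conventions from the original definition of the ground atoms. The rules that introduce an object give it a single *declared class*, and its possible classes are this class, its ancestors and its descendants. A relation atom belongs to the object $x$ whose subparts it relates, so different objects have different atoms.

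A *world* assigns truth values to the atoms. Its weight is zero if it violates a hard formula or a fact. Otherwise its weight is the product of $e^{\mathtt w}$ over the satisfied soft ground formulas. The *partition function* $Z(K)$ is the total weight of all worlds.

All measures on $\mathbb Z$ below are nonnegative and finitely supported. We write $|\mu|$ for the total mass of $\mu$, and $\delta_a$ for the unit mass at $a$. A *subprobability* has mass at most 1, and its *distribution function* is $F(s)=\mu((-\infty,s])$. A function of several variables is *decreasing* if it is nonincreasing in each of them. An event is decreasing if its indicator is.

## Tractable Markov Logic with Aggregates

TMLA adds the statements in Table 1 to TML. The *total* $T(x)$ of an object $x$ is the sum of the costs incurred by $x$ and by all objects below it in the universe.

| Name | Syntax | Meaning |
|---|---|---|
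| Class cost | $\mathtt{Cost(C},a)$ | Each $x$ in $\mathtt C$ incurs cost $a$. |
| Relation cost | $\mathtt{Cost(C,R,P_1,\dots,P_k},a)$ | Each $x$ in $\mathtt C$ incurs cost $a$ for each of its true atoms of this form. |
| Aggregate rule | $\mathtt{Penalty(C},\pi)$ | Each $x$ in $\mathtt C$ multiplies the world's weight by $e^{-\pi(T(x))}$. |
| Aggregate fact | $\mathtt{Penalty(X},\pi)$ | The same, for the single object $\mathtt X$. |

Table 1: The statements added to TML.

Costs are integers of either sign. A *penalty* $\pi:\mathbb Z\to[0,\infty]$ is nondecreasing and piecewise polynomial. Each piece is given by its endpoints and by either a full list of rational coefficients or the value $\infty$.

A penalty that jumps from 0 to $\infty$ above $b$ is the *hard bound* $T(x)\le b$. A finite jump gives a soft bound, and negating the costs gives lower bounds. For example, if employees' classes carry salaries as costs, three rules bound the payroll of every team, every department and every company. If instead each smoker costs 1, the penalty $w\max(s,0)^2$ on cities charges $w$ for each ordered pair of smokers in a city, whether or not they belong to the same family.

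Weights are rational, and all numbers, including multiplicities, are written in binary. Let $\|K\|$ be the bit length of $K$. Let $Z_0(K)$ be the partition function with all penalties deleted. When $Z(K)>0$, the *surprisal* of $K$ is
$$\sigma(K)=\ln\frac{Z_0(K)}{Z(K)}\ \ge 0 .$$
If all penalties are hard bounds, $e^{-\sigma(K)}$ is the probability that the underlying TML model satisfies them. It can be moderate however large the universe is. Every non-contradictory TML KB has surprisal 0.

## Tractability

Our algorithm works on *circuits* whose gates compute measures on $\mathbb Z$. A gate is one of the following:

- an input $\delta_a$;
- a sum $cg+c'g'$ of earlier gates, with $c,c'\ge0$;
- a convolution $g*g'$;
- a *filter* $s\mapsto e^{-\pi(s)}g(s)$.

The algorithm receives $K$, an integer $t\ge1$ and $\varepsilon\in(0,1]$. We may assume that $1/\varepsilon$ is an integer.

1. *Compilation.* Build a circuit whose output has mass $Z(K)$ (Lemma 1).
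2. *Normalization.* Let $z_g$ be the mass of gate $g$ when filters are ignored. Delete the gates with $z_g=0$, and report $Z(K)=0$ if the output is among them. In each sum gate $f$, multiply the coefficient of each child $g$ by $z_g/z_f$. Sums are now convex combinations, and the output has mass $Z(K)/Z_0(K)$.
3. *Sketching.* Number the gates $1,\dots,n$, with children before parents and the output last. Let $\mu_j$ be the result of applying gate $j$ to the sketches of its children. Compute its sketch $\nu_j=\mathrm{Spread}(\mathrm{Round}(\mu_j))$.
4. *Output.* Report $Z(K)=0$ if $\nu_n=0$. Otherwise return $\ln Z_0(K)+\ln|\nu_n|$, evaluated to within $2^{-t-1}$.

The two operations in Step 3 use the parameters
$$\beta_1=\frac{\varepsilon}{4n},\qquad \ell_1=t+2n+5,\qquad \gamma_1=\frac{\beta_1}{24\ell_1},\qquad r=\frac 8{\gamma_1},\qquad \theta=2^{-r},$$
$$\beta_2=\frac{\beta_1}{2rn},\qquad \ell_2=\ell_1+r,\qquad J=\left(\frac{200\,\ell_2}{\beta_2}\right)^3 .$$

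**Round.** The *levels* are 0, the multiples of $\theta^2$ in $[\theta,1-\theta]$, and the numbers $2^{-r_i}$, where $r_0=r$ and $r_{i+1}=\lfloor(1+\gamma_1/2)r_i\rfloor$. Let $F$ be the distribution function of the input. Evaluate it numerically to obtain a nondecreasing $\tilde F$, with jumps only where $F$ jumps, such that $(1-\theta)F\le\tilde F\le F$. Round each value of $\tilde F$ down to a level. The result $F'$ is the distribution function of the output.

**Spread.** Let the input have distribution function $F'$ and mass $m$. If $m=0$, return it. Otherwise put $X(u)=\min\{s:F'(s)\ge u\}$ for $0<u\le m$, and $X(u)=X(m)$ for $m<u<1$. Divide $(\theta,1-\theta]$ into the *blocks*
$$(2^{-i-1},2^{-i}]\quad\text{and}\quad(1-2^{-i},1-2^{-i-1}],\qquad 1\le i<r,$$
and divide each block into $J$ equal *cells*. On each cell, replace $X$ by a nondecreasing function that has the same integral and takes only the least and greatest values of $X$ on that cell. Call the result $Y$. Return the image under $Y$ of Lebesgue measure on $(0,m]$.

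**Theorem 1** *For every TMLA knowledge base $K$, the algorithm decides whether $Z(K)=0$, and otherwise returns a number $\hat z$ with*
$$|\hat z-\ln Z(K)|\le 2^{-t}+\varepsilon\,\sigma(K).$$
*It is deterministic, and its time and space on a Turing machine are polynomial in $\|K\|$, $t$ and $1/\varepsilon$.*

Without penalties, this is the theorem of Domingos and Webb, with $t$ bits of accuracy and no assumption on the size of the universe. The proof uses five lemmas, of which the first is routine lifted inference.

**Lemma 1** *In polynomial time one can build a circuit whose output has mass $Z(K)$, and mass $Z_0(K)$ when filters are ignored. Each coefficient is 0 or $e^w$, for a rational $w$ of polynomial length.*

*Proof.* Call an object *named* if it or an object below it occurs in a fact. Each named object forms a *kind* by itself. The unnamed objects with a given declared class form one kind. There are polynomially many kinds, and objects of one kind have isomorphic subtrees and formulas.

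For each kind, with representative $x$, we build two gates. The *free* gate has as its mass at $s$ the total weight of the assignments to the subtree of $x$ with $T(x)=s$. Only the formulas, facts and penalties of objects in that subtree are counted. The *required* gate is the same, restricted to assignments that put $x$ in its declared class.

The classes of $x$ form a possibly empty path from a root of the class forest. Both gates are therefore sums over polynomially many paths. Once a path consistent with the facts is fixed, the following contributions are independent.

- The subclass formulas and class costs of $x$ contribute a factor $e^w\delta_a$.
- Each relation atom of $x$ contributes $c\delta_0+c'\delta_a$, where $c$ and $c'$ are its weights when false and true. For given $\mathtt{R,P_1,\dots,P_k}$, this factor is the same for all atoms not occurring in facts.
- Each subpart contributes its required gate if a subpart rule on the path covers it, and its free gate otherwise.

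There are polynomially many distinct factors, and their multiplicities can be computed in binary. Convolve them, using repeated squaring for the powers, and apply a filter for each penalty on $x$. The construction is acyclic because the universe is finite. The output is the required gate of the top object. □

We next show that Spread does little harm. Let $X,Y:(0,1)\to\mathbb Z$ be nondecreasing functions with finitely many values. Let $F_X,F_Y$ be their distribution functions under Lebesgue measure. For $0<\alpha\le1/2$, call $(X,Y)$ an *$(\alpha,\eta)$-pair* if
$$X=Y\text{ outside }[\alpha,1-\alpha],\qquad \int X=\int Y,\qquad |F_X-F_Y|\le\eta\alpha .$$
This property is symmetric in $X$ and $Y$. It is also preserved when both are reflected by $X(u)\mapsto-X(1-u)$.

Let $U$ be uniform on $(0,1)^M$, fix an integer $b$, and put
$$A=\Big\{\sum_iX(U_i)\le b\Big\},\qquad B=\Big\{\sum_iY(U_i)\le b\Big\}.$$
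The bound in the next lemma does not depend on $M$.

**Lemma 2** *Let $0<\gamma\le1$, and let $(X,Y)$ be an $(\alpha,\eta)$-pair with $0<\eta\le\gamma^3/432$. Then every decreasing event $D$ satisfies*
$$\Pr(D\cap B)\le e^{\gamma}\Pr(D\cap A)^{1-\gamma}.$$

*Proof.* We move every coordinate down far enough to offset the change from $Y$ to $X$, but not far enough to change the law of $U$ much.

Let $x_-$ be the left limit of $X$ at $\alpha$, let $x_+$ be its right limit at $1-\alpha$, and put $W=x_+-x_-$. On $[\alpha,1-\alpha]$, both $X$ and $Y$ take values in $[x_-,x_+]$. The functions $F_X$ and $F_Y$ agree outside $[x_-,x_+)$, and on that interval they take values in $[\alpha,1-\alpha]$.

Write $P=\Pr(D\cap A)$ and $Q=\Pr(D\cap B)$. The claim is trivial unless $M$, $W$ and $Q$ are positive. Put
$$\omega=\gamma/3,\qquad S=\ln(e/Q),\qquad \zeta=\min\Big\{\eta,\ \omega\sqrt{S/(2M\alpha)}\Big\},$$
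and note that $\eta\le\omega^3/16$.

Let $\varphi$ be the inverse of the increasing bijection $\psi(v)=v+\zeta\min\{v,\alpha,1-v\}$ of $[0,1]$. Then $\varphi(u)\le u$. The density $\rho$ of $\varphi(U_i)$ is $1+\zeta$ on $(0,\alpha)$, $1-\zeta$ on $(1-\alpha,1)$, and 1 elsewhere. Since $\zeta\le\omega$,
$$\int\rho^{1/\omega}\le1+\alpha\big(2\cosh(\zeta/\omega)-2\big)\le 1+2\alpha\zeta^2/\omega^2 .$$
Apply $\varphi$ to each coordinate of $U$. Hölder's inequality gives
$$\Pr\big(\varphi(U)\in D\cap A\big)\le P^{1-\omega}e^{2M\alpha\zeta^2/\omega}\le P^{1-\omega}(e/Q)^{\omega}.\tag{1}$$

We claim that
$$\Pr\Big(\sum_iX(\varphi(U_i))>\sum_iY(U_i)\Big)\le\omega Q.\tag{2}$$
If $\zeta=\eta$, then $X\circ\varphi$ has distribution function $\psi\circ F_X\ge F_Y$. Both $X\circ\varphi$ and $Y$ are nondecreasing, so $X\circ\varphi\le Y$ almost everywhere, and the probability is zero.

Suppose $\zeta<\eta$. Let $\bar X,\bar Y$ be $X,Y$ clipped to $[x_-,x_+]$, and put $V=(\bar Y-\bar X\circ\varphi)/W$. We have
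$$Y-X=\bar Y-\bar X,\qquad X-X\circ\varphi\ \ge\ \bar X-\bar X\circ\varphi\ \ge\ 0,$$
so $Y-X\circ\varphi\ge WV$. Moreover,
$$\int(\bar X-\bar X\circ\varphi)=\int\bar X(1-\rho)=\zeta\alpha W,\qquad \int|Y-X|=\int_{\mathbb R}|F_X-F_Y|\le\eta\alpha W .$$
Hence $|V|\le1$, $\int V=\zeta\alpha$, and $\int V^2\le\int|V|\le2\eta\alpha$. Take $\lambda=\zeta/(4\eta)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\int e^{-\lambda V}\le1-\lambda\zeta\alpha+2\lambda^2\eta\alpha=1-\frac{\alpha\zeta^2}{8\eta}.$$
The event in (2) implies $\sum_iV(U_i)<0$. By Markov's inequality, its probability is at most
$$e^{-M\alpha\zeta^2/(8\eta)}=e^{-\omega^2S/(16\eta)}\le(Q/e)^{1/\omega}\le\omega Q .$$
This proves (2).

If $U\in D\cap B$ and the event in (2) does not occur, then $\varphi(U)\in D\cap A$. So (1) and (2) give $(1-\omega)Q\le P^{1-\omega}(e/Q)^\omega$. It follows that $Q^{1+\omega}\le e^{3\omega}P^{1-\omega}$, and therefore $Q\le e^{3\omega}P^{1-3\omega}$. □

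A factor $e^\gamma$ is too much to pay for each of exponentially many constraints. The next two lemmas reduce it to a factor exponentially close to 1. In Lemmas 3–5, fix $0<\beta\le1$ and $\ell\ge1$, and put
$$p=1+\beta,\qquad \tau=2^{-\ell},\qquad \gamma=\frac{\beta}{24\ell}.$$

**Lemma 3** *Let $G,H:(0,\infty)\to[0,1]$ be measurable with bounded support, and let $0\le\kappa\le1$. Suppose that*
$$G\le1-\kappa,\qquad H\le G+\beta\kappa/6+\tau,\qquad H\le e^\gamma G^{1-\gamma}.$$
*Then $\int H(y)\,dy\le(1+4\tau)\big(\int p\,y^\beta G(y)\,dy\big)^{1/p}$.*

*Proof.* If the integral on the right is zero, then $G$ and $H$ vanish almost everywhere. Otherwise rescale $y$ so that it equals 1.

Let $y\ge e$. If $G(y)\ge\tau^2y^{-4}$, then
$$H(y)\le G(y)\,e^{\gamma(1+2\ell+4\ln y)}\le y^{7\gamma\ell}G(y)\le y^\beta G(y).$$
Otherwise $H(y)\le2\sqrt{G(y)}\le2\tau y^{-2}$. Thus $\int_e^\infty H\le\int_e^\infty y^\beta G+\tau$.

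On $(0,e)$, the first two hypotheses give
$$\int_0^eH\le\int_0^ey^\beta G+(1-\kappa)\int_0^1(1-y^\beta)\,dy+\frac{\beta\kappa}2+3\tau .$$
Adding the two bounds and using $p\le2$,
$$\int H\le\frac1p+\frac{(1-\kappa)\beta}{p}+\frac{\beta\kappa}2+4\tau\le1+4\tau .\qquad\square$$

For finite measures on $\mathbb Z^M$ or $(0,1)^M$, write $\mu\preceq_C\nu$ if
$$\int f\,d\mu\le C\Big(\int f^p\,d\nu\Big)^{1/p}$$
for every bounded, measurable, decreasing $f\ge0$. By Jensen's inequality, a probability measure $\mu$ satisfies $\mu\preceq_1\mu$. The relation also passes to products:
$$\mu\preceq_C\nu\ \text{ and }\ \mu'\preceq_{C'}\nu'\quad\Longrightarrow\quad\mu\otimes\mu'\preceq_{CC'}\nu\otimes\nu'.\tag{3}$$
To see this, apply the first relation to the decreasing function $u\mapsto\int f(u,v)\,d\mu'(v)$, and then the second to each $f(u,\cdot)$.

**Lemma 4** *Let $(X,Y)$ be an $(\alpha,\eta)$-pair with $0<\eta\le(\beta/(200\ell))^3$. Let $\Lambda_A,\Lambda_B$ be Lebesgue measure restricted to $A$ and $B$. Then $\Lambda_B\preceq_{1+4\tau}\Lambda_A$.*

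*Proof.* The hypothesis implies $\eta\le\gamma^3/432$, so Lemma 2 applies. Put $\kappa=\Pr(A^c)$ and $d=\Pr(B\setminus A)$.

Reflect and exchange $X$ and $Y$, and use the threshold $-b-1$. Lemma 2 then gives $\Pr(D\cap A^c)\le e^\gamma\Pr(D\cap B^c)^{1-\gamma}$ for every increasing event $D$. Taking $D=A^c$ yields $\kappa\le e^\gamma(\kappa-d)^{1-\gamma}$. If $\kappa\ge\tau$, it follows that
$$\kappa-d\ge\kappa(\kappa/e)^{2\gamma}\ge\kappa(1-4\gamma\ell)=\kappa(1-\beta/6).$$
If $\kappa<\tau$, then $d<\tau$. In both cases $d\le\beta\kappa/6+\tau$.

Given $f$, put $G(y)=\Pr(A\cap\{f>y\})$ and $H(y)=\Pr(B\cap\{f>y\})$. Then $G\le1-\kappa$ and $H\le G+d$. Lemma 2 gives $H\le e^\gamma G^{1-\gamma}$. Since $\int H=\int f\,d\Lambda_B$ and $\int py^\beta G=\int f^p\,d\Lambda_A$, Lemma 3 proves the claim. □

We now describe how a circuit can use the copies of one gate. Let $N=2^n$. A *test* is a set $\mathcal T\subseteq\mathbb Z^M$, with $M\le N$, defined by at most $N$ inequalities of the form $\sum_{i\in I}x_i\le b$. The inequalities must fall into $n$ *layers*, and the index sets within a layer must be disjoint.

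Call $P,Q\in[0,1]$ *$(a,c)$-close* if
$$P\le e^cQ^{\exp(-a)}\quad\text{and}\quad Q\le e^cP^{\exp(-a)}.$$
Along a chain of close numbers, both parameters add. By Jensen's inequality, if two random variables are always $(a,c)$-close, then so are their expectations. Call subprobabilities $\mu,\nu$ $(a,c)$-close if $\mu^{\otimes M}(\mathcal T)$ and $\nu^{\otimes M}(\mathcal T)$ are $(a,c)$-close for every test $\mathcal T$.

**Lemma 5**

*(i) Two subprobabilities are $(\beta,4N\tau)$-close if their distribution functions satisfy $F'\le F\le F'+\tau$ and $F\le e^\gamma(F')^{1-\gamma}$.*

*(ii) Let $(X,Y)$ be as in Lemma 4, and let $0<m<1$. The images under $X$ and $Y$ of Lebesgue measure on $(0,m]$ are $(n\beta,4N\tau)$-close.*

*Proof.* (i) For a decreasing $f$ on $\mathbb Z$, each set $\{f>y\}$ is empty, a lower half-line, or $\mathbb Z$. Its masses under the two measures satisfy the hypotheses of Lemma 3 with $\kappa=0$, in either order. So $\preceq_{1+4\tau}$ holds in both directions. Use (3) on the $M$ coordinates, and take $f$ to be the indicator of the test. The claim follows because $(1+4\tau)^M\le e^{4N\tau}$ and $1/p\ge e^{-\beta}$.

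(ii) Fix a test. Let $E_h$ be the event that all $U_i\le m$, that the first $h$ layers hold for $(Y(U_i))_i$, and that the other layers hold for $(X(U_i))_i$. We must compare $\Pr(E_0)$ with $\Pr(E_n)$.

Suppose layer $h$ has $N_h$ inequalities. Apply Lemma 4 on each of their disjoint index sets, and $\preceq_1$ on the remaining coordinates. Combine these by (3). Let $f$ be the indicator of all conditions in $E_h$ other than layer $h$. It is decreasing, so
$$\Pr(E_h)\le(1+4\tau)^{N_h}\Pr(E_{h-1})^{1/p}.$$
Exchanging $X$ and $Y$ in Lemma 4 gives the same bound with $E_h$ and $E_{h-1}$ exchanged. The two probabilities are therefore $(\beta,4N_h\tau)$-close. Sum over $h$. □

*Proof of Theorem 1.* We bound the error at one gate, then the error at the output, and finally the cost.

*One gate.* We check that Round meets the conditions of Lemma 5(i) with parameters $\beta_1,\ell_1$. We have $F'\le F\le F'+2\theta$, and $2\theta\le2^{-\ell_1}$. Also $\theta\le1/r=\gamma_1/8$, so $(1-\theta)^{-2}\le e^{\gamma_1}$. There are three cases.

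- Where $\tilde F\ge\theta$, we have $F'\ge(1-\theta)\tilde F$, so $F\le e^{\gamma_1}F'$.
- Where $0<\tilde F<\theta$, we have $F'=2^{-r_{i+1}}\le\tilde F<2^{-r_i}\le(F')^{1-\gamma_1}$ for some $i$.
- Where $\tilde F=0$, we have $F=F'=0$.

In each case $F\le e^{\gamma_1}(F')^{1-\gamma_1}$, as required.

Now carry out Spread one block at a time. A block of length $\alpha$ lies in $[\alpha,1-\alpha]$, and changing it preserves monotonicity and the integral. The distribution function at $s$ is affected only by a cell whose least value is at most $s$ and whose greatest value exceeds $s$. There is at most one such cell, and it has length $\alpha/J$. So consecutive functions form an $(\alpha,1/J)$-pair, and Lemma 5(ii) applies with parameters $\beta_2,\ell_2$.

There are fewer than $2r\le2^r$ blocks. Adding the errors of Round and Spread shows that
$$\mu_j\text{ and }\nu_j\text{ are }(2\beta_1,\ 8N2^{-\ell_1})\text{-close.}\tag{4}$$

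*The whole circuit.* Let $P_j$ be the output mass of the normalized circuit when gates $1,\dots,j$ are replaced by inputs carrying $\nu_1,\dots,\nu_j$. Then $P_0=Z(K)/Z_0(K)$ and $P_n=|\nu_n|$. If input $j$ in the circuit for $P_j$ carries $\mu_j$ instead, the output mass is $P_{j-1}$.

Unfold this circuit into a tree, which has fewer than $N$ nodes. Run the following experiment from the root, making all draws independently.

- At a sum, visit one child, chosen according to the coefficients.
- At a convolution, visit both children.
- At a filter, draw a threshold $\Theta\in\mathbb Z\cup\{\pm\infty\}$ with $\Pr(\Theta\ge s)=e^{-\pi(s)}$, and visit the child. This law exists because $\pi$ is nonnegative and nondecreasing.
- At an input, draw a value from its subprobability, or fail with the remaining probability.

The experiment succeeds if no visited input fails and, at each visited filter, the values drawn below it sum to at most its threshold. By induction on the tree, the output measure at $s$ is the probability of success with overall sum $s$.

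Condition on all draws except those at copies of input $j$. Either success is impossible, or it requires the visited copies of $j$ to return values satisfying at most one inequality per filter node. Two copies of the same filter gate are never nested, so their index sets are disjoint. The inequalities thus form a test, with one layer per filter gate. The law of this random test does not depend on the measure at input $j$. By (4) and averaging, $P_{j-1}$ and $P_j$ are $(2\beta_1,8N2^{-\ell_1})$-close.

Summing over $j$, the numbers $P_0$ and $P_n$ are $(\varepsilon/2,2^{-t-2})$-close. In particular, they vanish together. If they are positive, then $\hat\sigma=-\ln P_n$ satisfies
$$e^{-\varepsilon/2}\sigma(K)-2^{-t-2}\ \le\ \hat\sigma\ \le\ e^{\varepsilon/2}\big(\sigma(K)+2^{-t-2}\big).$$
Hence $|\hat\sigma-\sigma(K)|\le\varepsilon\sigma(K)+2^{-t-1}$. Step 4 adds at most $2^{-t-1}$.

*Cost.* Round and Spread create no new support points, so all support points have polynomial bit length. The value $|\ln z_g|$ grows at each gate by at most a doubling plus a contribution from the coefficients. There is therefore an $L=2^{\mathrm{poly}(\|K\|)}$ that bounds all finite penalties encountered and the absolute logarithms of all nonzero normalized coefficients.

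For a nonzero subprobability, consider the negative logarithm of the mass at its leftmost support point. If this is at most $v$ for the nonzero children of a gate, it is at most $2v+L$ for the result, when that is nonzero. Round at most doubles it and adds 2, since $F'\ge(F/e)^2$. Spread does not increase it. So every positive value of a distribution function that arises is at least $\exp(-2^{\mathrm{poly}(\|K\|)})$.

Since $r_{i+1}\ge(1+\gamma_1/4)r_i$, only $\mathrm{poly}(\|K\|)/\gamma_1$ levels below $\theta$ occur. Spread leaves at most two values per cell. Each sketch therefore has $O(rJ)+\mathrm{poly}(\|K\|)/\gamma_1$ support points.

We store each sketch's distribution function exactly. Its values are rationals of polynomial length, or powers of two with exponents of polynomial length. Spread does exact arithmetic only on support points and on rationals in $[\theta,1]$. Round resets the lengths at every gate.

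It remains to obtain $\tilde F$. Each value of $F$ is a sum of polynomially many nonnegative products. Their factors are masses of earlier sketches, numbers $e^{-\pi(s)}$, and normalized coefficients. In floating point, each factor can be evaluated to relative error $2^{-h}$ in time polynomial in $h$ and the other parameters. The masses are differences of exactly stored numbers, and the $z_g$ are computed without subtraction, losing $O(1)$ bits per gate. Polynomial precision and downward rounding thus give $(1-\theta)F\le\tilde F\le F$. Taking running maxima makes $\tilde F$ nondecreasing. □

**Corollary 1** *If $Z(K)>0$, then $Z(K)$ can be computed in floating point to within a factor $1\pm\varepsilon$, in time polynomial in $\|K\|$, $1/\varepsilon$ and $\sigma(K)$.*

*Proof.* Run the algorithm with $t=1$ and accuracy $1/2$, with and without the penalties. This estimates $\sigma(K)$ to within $1+\sigma(K)/2$, and so yields an $S$ with $\sigma(K)\le S\le3\sigma(K)+4$. Run it again with accuracy $\varepsilon/(4S+4)$ and $2^{-t}\le\varepsilon/4$. □

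Conditional probabilities are ratios of partition functions. The corollary therefore answers queries that are conjunctions of facts and hard bounds, in time polynomial in the surprisals of the KB with and without the query.

## Expressiveness

Even a single aggregate fact captures a basic numerical problem.

**Theorem 2** *Let $\mu_1,\dots,\mu_h$ be distributions on $\mathbb Z$, listed with rational probabilities, and let $N_1,\dots,N_h$ and $b$ be given in binary. Make $N_i$ independent draws from each $\mu_i$, and let $P$ be the probability that the sum of all draws is at most $b$. If $P>0$, it can be computed deterministically to within a factor $1\pm\varepsilon$, in time polynomial in the input length, $1/\varepsilon$ and $\ln(1/P)$.*

*Proof.* Build each $\mu_i$ from sum gates, take convolution powers by repeated squaring, convolve the results, and apply a hard bound. The analysis of Steps 2–4 applies equally to rational coefficients. Here $Z_0=1$ and the surprisal is $\ln(1/P)$, so the proof of Corollary 1 applies. □

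The scheme of Li and Shi (2014) takes time polynomial in $\sum_iN_i$. For listed distributions, Theorem 2 recovers this, because $\ln(1/P)$ is at most $\sum_iN_i$ times the input length. For probabilities that are at worst exponentially small in the input length, it replaces the dependence on $\sum_iN_i$ by a polylogarithmic one.

The same proof gives the distribution function of the size of generation $g$ in a multitype branching process, with listed offspring laws and $g$ in unary. One subcircuit per type and generation suffices, although the population may be exponential in $g$.

TMLA also expresses hard counting problems, and these explain the form of Theorem 1.

**Theorem 3**

*(i) For all constants $c\ge0$ and $0<\xi\le1$, computing $\ln Z(K)$ to within $\|K\|^c(1+\sigma(K))^{1-\xi}$ is #P-hard. So is meeting the bound of Theorem 1 when $\varepsilon$ is given in binary.*

*(ii) Approximating the probability of an atom in a TMLA KB to within $1/3$ is NP-hard.*

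*(iii) If penalties need not be monotone, or if an object may have two totals with separate costs, deciding whether $Z(K)>0$ is NP-hard.*

*Proof.* Let $a_1,\dots,a_h,b$ be positive integers. Counting the subsets of the $a_i$ with sum at most $b$ is #P-hard (see Dyer 2003). Deciding whether some subset has sum exactly $b$ is NP-hard (Karp 1972).

(i) Let $k\in[1,2^h]$ be the number of subsets with sum at most $b$. Give the top object $L$ subparts of one class. Give that class attributes $\mathtt R_1,\dots,\mathtt R_h$ with weight 0 and costs $a_1,\dots,a_h$, and the hard bound $b$. Then $Z(K)=k^L$ and $\sigma(K)\le hL$.

The assumed approximation gives $\ln k$ to within $2h\|K\|^cL^{-\xi}$. A suitable $L$ of polynomial bit length makes this less than $2^{-h-1}$. This determines $k$, since the logarithms of distinct candidates differ by at least $2^{-h}$. For the second claim, take $L=1$, $t=h+3$ and $\varepsilon=2^{-h-3}/h$.

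(ii) Use one object with the hard bound $b$, and put $\lambda=2h+4$. Give attribute $\mathtt R_i$ cost $a_i$ and weight $\lambda a_i$. Add an attribute $\mathtt R_0$ with cost $b$ and weight $\lambda(b-\frac12)$. If $\mathtt R_0$ is true, all the other attributes are false. If some subset sums to $b$, then $\Pr(\mathtt R_0)\le e^{-\lambda/2}<1/6$. Otherwise $\Pr(\neg\mathtt R_0)\le2^he^{-\lambda/2}<1/6$.

(iii) Use one object with attributes of costs $a_i$, and a penalty that is finite only at $b$. Alternatively, bound one total by $b$ and a second total, with costs $-a_i$, by $-b$. □

Thus, unless $\mathrm P=\mathrm{NP}$, the exponent of $\sigma(K)$ in Theorem 1 is optimal, the dependence on $\sigma(K)$ in Corollary 1 cannot be removed, and neither monotonicity nor the single total can simply be dropped.

## Extensions and Discussion

Different quantities can be aggregated in different portions of the hierarchy. Suppose a subpart rule may declare that its parts' totals do not count toward the whole. This adds a gate $g\mapsto|g|\delta_0$. Inputs below such a gate are omitted from the inequalities above it. Those inequalities still form a test, so Theorem 1 is unchanged.

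Several ingredients of our proof come from earlier work. Alternating convolution with sparsification of distribution functions follows Gopalan et al. (2011) and, most closely, Gawrychowski, Markin, and Weimann (2018). The latter allow binary item multiplicities, but count each quantity of an item once, so an item is a single variable with a large range. Unbiased rounding controlled by concentration appears in Dyer (2003) and Feng and Jin (2025), and moment matching in Daskalakis and Papadimitriou (2015). The product rule (3) is the usual tensorization argument for hypercontractive inequalities (Bonami 1970).

What is new is the comparison in Lemmas 2–5 and its use to sketch each gate only once. Its nearest relative known to us is the invariance principle for polytopes of Harsha, Klivans, and Meka (2012), which also depends polylogarithmically on the number of constraints. That principle gives additive error, for regular polytopes and hypercontractive distributions. Ours is limited to layered monotone constraints. In return, it applies to every finitely supported distribution and controls the logarithm of the probability, however small the probability is.

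## Conclusion

TML remains tractable when it is extended with nested monotone aggregates and its running time is measured against the bit length of the KB. The error in the log partition function is an exponentially small term plus an arbitrarily small fraction of the aggregates' own effect on it. Reducing that effect to a smaller power in the bound is #P-hard.

The polynomial in our analysis has high degree, and we have not tried to optimize it. Open problems include finding smaller sketches, allowing recursive part hierarchies, and identifying classes of KBs in which conditional probabilities remain easy when the surprisal is exponentially large.
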